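\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Linear Predictive MDL for Stationary Gaussian Autoregressions: The Shortest Start-Up and the Minimax Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A predictive coder for real-valued data needs some start-up samples before it is defined. For linear prediction of order $M$, the normalized likelihood method of Sabeti and H{\o}st-Madsen needs $2M+3$. We determine how far this coder can be improved. The criterion is expected redundancy conditional on a start-up of fixed length, in the worst case over all zero-mean stationary Gaussian autoregressions of fixed order $M$, with poles allowed arbitrarily close to the unit circle. Let $m=\lfloor M/2\rfloor$. The shortest start-up that gives finite redundancy is $M+m+1$ samples. If the prediction gain is at most $g$, then for a fixed length above $M+m$, a start-up of $M+m$ samples costs $\log\log g+O(1)$, and a start-up of $M+m-k$ samples, $1\le k\le m$, costs $\frac k2\log g+O(1)$. With a sufficient start-up and no bound on the gain, the minimax redundancy at length $l$ is $\frac12(M+1+\max\{0,m(m-2)\})\log l+O(1)$, and one sequential coder attains it. Thus the usual cost of $\frac12\log l$ per parameter is achievable exactly when $M\le5$. The normalized likelihood method has worst-case redundancy $\frac12(M^2+1)\log l+O(1)$.
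\end{abstract}

\section{Introduction}

A coder that learns from the data has nothing to learn from at the beginning. For discrete data this matters little, since a few symbols can always be sent at bounded cost. For real-valued data a single sample coded at the wrong scale can cost arbitrarily much. The problem is acute when we search a long recording for short unusual segments, because the coder starts afresh in every segment. Two questions then arise: how many samples must pass before the coder can be trusted, and how well can it do afterwards?

Atypicality \cite{Theory} is such a search. It selects the segments that a universal coder describes more briefly than the coder for typical data. In \cite{SH}, Sabeti and H{\o}st-Madsen extended it to real-valued data through minimum description length (MDL), and introduced predictive coders designed to behave well from the start. For linear prediction of order $M$ they use the normalized likelihood method (NLM), which is defined after $2M+3$ samples.\footnote{The count given in \cite{SH} is $2M+2$, but at that length the normalizing constant contains $\Gamma(0)$.} The model has $M+1$ parameters, so the asymptotic MDL formula suggests a redundancy of $\frac{M+1}2\log l$ at length $l$.

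The present paper answers both questions in the worst case over stationary Gaussian autoregressions of order $M$. The shortest start-up with finite redundancy is $\lfloor3M/2\rfloor+1$ samples (Theorem \ref{start.thm} and Corollary \ref{start.cor}). For the redundancy after the start-up we give a lower bound and a coder that agree within a constant (Theorems \ref{lower.thm} and \ref{upper.thm}). Counting parameters gives the right answer up to order five, and from order six no coder can achieve it. The NLM has the optimal coefficient of $\log l$ only for $M=1$ (Theorem \ref{nlm.thm}). The hard signals are sums of nearly pure tones.

\section{Redundancy and Initialization}

Logarithms are natural, $B$ is the delay operator, $x_i^j=(x_i,\ldots,x_j)$ and $x^j=x_1^j$. Fix $M\ge1$ and put $m=\lfloor M/2\rfloor$. Let $\mathcal P_M$ be the class of zero-mean stationary Gaussian processes with
\[
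a(B)X_t=\sigma e_t,\qquad a(z)=\prod_{j=1}^M(1-\rho_jz),\qquad |\rho_j|<1 .
\]
Here $a$ has real coefficients, $\sigma>0$, and $e_t$ is $\mathcal N(0,1)$ and independent of the past. We call the $\rho_j$ poles; they may be zero. The prediction gain is $E[X_t^2]/\sigma^2\ge1$.

\begin{defn}
A coder with start-up $s<l$ is a conditional pdf $q(x_{s+1}^l|x^s)$. Its redundancy on a process $X$ with pdf $f$ is
\[
R(q,X)=E\log\frac{f(X_{s+1}^l|X^s)}{q(X_{s+1}^l|X^s)} .
\]
The minimax redundancy is $R_M(s,l)=\inf_q\sup_{X\in\mathcal P_M}R(q,X)$. We write $R_M(s,l;g)$ when the supremum is restricted to prediction gain at most $g$.
\end{defn}

The start-up samples are not charged for, so our lower bounds hold however they are encoded. By the chain rule, minimax redundancy is nondecreasing in $l$ and nonincreasing in $s$. If the process is selected by a random parameter $\boldsymbol\theta$, the best coder on average is the Bayes predictor, and hence
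\begin{equation}
R_M(s,l)\ge I(\boldsymbol\theta;X_{s+1}^l|X^s).\label{bayes.eq}
\end{equation}
The same holds for $R_M(s,l;g)$ if the prior respects the bound on the gain.

This criterion is that of Liang and Barron \cite{LB}, who found exact minimax coders, and the amount of conditioning they need, for location and scale families and for regression with a fixed design. In an autoregression the design is produced by the unknown parameters. Rissanen's bound \cite{Rissanen84} of $\frac12\log l$ per parameter concerns a fixed process, and the stochastic complexity computed in \cite{GR} uses zero initial values. Neither gives the worst case over $\mathcal P_M$.

Costs that grow quadratically with the order are known in related problems. Wei \cite{Wei} showed that the accumulated error of least squares prediction involves the squared multiplicities of unit roots. Ploberger and Phillips \cite{PP} extended Rissanen's bound to trending regressors, where a log-determinant replaces the parameter count. Ostrovskii \cite{Ostrovskii} found a quadratic cost for causal filtering of deterministic signals that obey a recurrence. Our lower bound on the coefficient of $\log l$ also comes from polynomial trends. What has to be determined is how many trend coefficients a stationary process can hide from every coder.

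Throughout, $K$ denotes a positive constant that may change from line to line. Unless stated otherwise, $K$ and $O(1)$ depend only on $M$ and $s$.

\section{Normalized Likelihood for Predictor Families}

The NLM integrates the likelihood over all predictors. We will also integrate over smaller affine sets.

\begin{defn}
A predictor family of dimension $d\ge0$ is a set $\{a_{\boldsymbol\beta}=p_0+\sum_{j=1}^d\beta_jp_j:\boldsymbol\beta\in\mathbb R^d\}$ of real polynomials of degree at most $M$, where $p_0(0)=1$ and, for a real polynomial $v$ with $v(0)=1$, either
\[
\text{(A)}\quad p_j(z)=z^jv(z),\ \ 1\le j\le d,\qquad\text{or}\qquad
\text{(B)}\quad p_j(z)=z^d(z+z^{-1})^{j-1}v(z),\ \ 1\le j\le d .
\]
The line family $\mathcal A_d(v)$ is the family of type (B) with $p_0(z)=z^d(z+z^{-1})^dv(z)$.
\end{defn}

The line family contains $v(z)\prod_{j=1}^d(1-c_jz+z^2)$ for all real $c_j$. It therefore describes $d$ pure tones with $d$ linear coefficients instead of $2d$. This is the classical symmetric form of Prony's method \cite{KM}.

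For a given family put
\[
\mathbf Z_t=(p_1(B)x_t,\ldots,p_d(B)x_t)^T,\qquad
G_n=\sum_{t=M+1}^n\mathbf Z_t\mathbf Z_t^T,\qquad
S_n=\min_{\boldsymbol\beta}\sum_{t=M+1}^n(a_{\boldsymbol\beta}(B)x_t)^2 .
\]
Empty determinants equal one. Let $\alpha\in\{0,2\}$ and $\nu_n=n-M-d-\alpha$. For $\nu_n\ge1$, a Gaussian integral followed by a gamma integral gives
\[
C(x^n)=\int_0^\infty\!\!\int_{\mathbb R^d}\prod_{t=M+1}^n\frac{e^{-(a_{\boldsymbol\beta}(B)x_t)^2/2\sigma^2}}{\sqrt{2\pi}\,\sigma}\,d\boldsymbol\beta\,\sigma^{\alpha-1}d\sigma
=\frac{\Gamma(\nu_n/2)}{2(2\pi)^{\alpha/2}\sqrt{\det G_n}\,(\pi S_n)^{\nu_n/2}} .
\]
If $\nu_s\ge1$, the coder of the family is $C(x^l)/C(x^s)$. The estimates below show that it is defined almost everywhere. It is a mixture of autoregressions with weights determined by $x^s$, and so it is sequential. The NLM of \cite{SH} is the case (A) with $p_0=v=1$, $d=M$ and $\alpha=2$.

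Since $E\log f(X_{s+1}^l|X^s)=-\frac12(\nu_l-\nu_s)\log(2\pi e\sigma^2)$, Stirling's formula shows that the redundancy of this coder is
\begin{equation}
\frac12E\log\frac{\det G_l}{\det G_s}+\frac12\log l+F_l-F_s+O(1),\qquad
F_n=\frac{\nu_n}2E\log\frac{S_n}{\nu_n\sigma^2}.\label{red.eq}
\end{equation}
We need to bound these terms uniformly over $\mathcal P_M$, where no mixing rate is available.

\subsection{Growth of the Determinant}

For a set $T$ of integers $t_1<\cdots<t_d$, define
\[
D_T=\det[\mathbf Z_{t_1},\ldots,\mathbf Z_{t_d}],\qquad
\Delta(T)=\prod_{i<j}\frac{t_j-t_i}{j-i},\qquad
\Pi_d(N)=\sum_{T\subset\{1,\ldots,N\},\,|T|=d}\Delta(T)^2 .
\]
The sum has at most $N^d$ terms, each at most $N^{d(d-1)}$. Keeping only the sets whose gaps are proportional to $N$ gives a lower bound of the same order. Thus, for $d\le M$ and $N\ge\max\{d,1\}$,
\begin{equation}
\log\Pi_d(N)=d^2\log N+O(1).\label{pi.eq}
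\end{equation}
The following inequality takes the place of mixing. It is proved in Appendix \ref{det.app}.

\begin{lem}\label{det.lem}
Let $X$ be any zero-mean stationary Gaussian process, and let $T_0$ consist of $d$ consecutive integers. For every predictor family of dimension $d$ and every $T$,
\[
E[D_T^2]\le\Delta(T)^2E[D_{T_0}^2].
\]
If the spectral measure of $v(B)X$ has at least $d$ support points in $(0,\pi)$, then $E[D_{T_0}^2]>0$.
\end{lem}

To pass to logarithms we use the Carbery--Wright inequality \cite[Theorem 8]{CW}. If $P$ is a polynomial of degree at most $k$ in a Gaussian vector and $E[P^2]=1$, it states that $\Pr(|P|\le u)\le c\,k\,u^{1/k}$ for all $u>0$, with $c$ an absolute constant. Together with Markov's inequality for the upper tail, this gives
\begin{equation}
E\Big[\Big(\log\frac{P^2}{E[P^2]}\Big)^2\Big]\le K\label{cw.eq}
\end{equation}
whenever $E[P^2]>0$ and the degree is bounded in terms of $M$.

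Let $X\in\mathcal P_M$ and $T_0=\{M+1,\ldots,M+d\}$, so that $\det G_{M+d}=D_{T_0}^2$. The Cauchy--Binet formula and Lemma \ref{det.lem} give $E\det G_n\le\Pi_d(n-M)E[D_{T_0}^2]$. We apply Jensen's inequality to $\det G_n$ and (\ref{cw.eq}) to $D_{T_0}$, and obtain
\begin{equation}
E\log\frac{\det G_n}{\det G_{M+d}}\le d^2\log n+K,\qquad n\ge M+d.\label{growth.eq}
\end{equation}

\subsection{Redundancy of a Family}

\begin{lem}\label{family.lem}
For every $X\in\mathcal P_M$ and every predictor family of dimension $d$,
\begin{equation}
E\log(S_n/\sigma^2)\ge-K,\qquad n\ge M+d+1.\label{rss.eq}
\end{equation}
If $\nu_s\ge1$ and the family contains $\tilde a$ with $E[(\tilde a(B)X_t)^2]\le(1+K_0/l)\sigma^2$, then its coder has redundancy at most $\frac{d^2+1}2\log l+\frac{K_0}2+K$.
\end{lem}
\begin{IEEEproof}
As $S_n$ is nondecreasing, it suffices to prove (\ref{rss.eq}) for $n=M+d+1$. Then $S_n\det G_n$ is the squared determinant of the square matrix with rows $(\mathbf Z_t^T,p_0(B)X_t)$, $M<t\le n$. The sample $X_n$ occurs only in the last diagonal entry, with coefficient one. Hence
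\[
S_n\det G_n=\sigma^2(e_n+c)^2\det G_{n-1},
\]
where $c$ is independent of $e_n$. For fixed $c$, $|e_n+c|$ is stochastically at least $|e_n|$. So $E\log(e_n+c)^2\ge E\log e_n^2>-\infty$, and (\ref{growth.eq}) gives (\ref{rss.eq}).

In particular $F_s\ge-K$. Also $E[S_l]\le(\nu_l+d+\alpha)(1+K_0/l)\sigma^2$, so Jensen's inequality gives $F_l\le(d+\alpha+K_0)/2$. Insert these bounds in (\ref{red.eq}), and use (\ref{growth.eq}) with $\det G_s\ge\det G_{M+d}$.
\end{IEEEproof}

\subsection{Nearly Pure Tones}

All our lower bounds use the following limit, which is proved in Appendix \ref{tone.app}. Spectral densities are functions on the unit circle, normalized to equal one for white noise of unit variance.

\begin{lem}\label{tone.lem}
Let $W$ be a zero-mean stationary Gaussian process with continuous positive spectral density $\varphi$. Let $u_\kappa(z)=\prod_{j=1}^N(1-\rho_jz)$ be real polynomials whose poles converge, along a sequence $\kappa\to0$, to distinct points $\zeta_j$ of the unit circle, with $1-|\rho_j|^2=\kappa^2\varphi(\zeta_j)$. Let $X$ be the stationary solution of $u_\kappa(B)X_t=\kappa W_t$. Then all covariances of $(X,W)$ converge to those of $(\xi,W)$, where $\xi$ is a zero-mean stationary Gaussian process independent of $W$. The spectral measure of $\xi$ consists of the masses $\prod_{i\ne j}|\zeta_j-\zeta_i|^{-2}$ at the points $\zeta_j$.
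\end{lem}

The distribution of $\xi$ does not depend on $\varphi$. The vector $\xi^N$ has nonsingular covariance and determines the whole process $\xi$.

\section{The Shortest Start-Up}

Take first $M=2$. Unconstrained regression uses two samples to fill the delay line, two to find the coefficients, and a fifth to find the noise level. But the coefficients need to be known accurately only when the gain is large. The signal is then close to a tone, and a tone satisfies $x_3+x_1=2x_2\cos\omega$. Three samples give the frequency, and the fourth gives the noise level. This suggests that four samples suffice and that three do not. The general result is as follows.

\begin{thm}\label{start.thm}
Fix $M\le s<l$ with $l\ge M+m+1$. As $g\to\infty$,
\[
R_M(s,l;g)=\begin{cases}
\frac12(M+m-s)\log g+O(1), & s<M+m,\\
\log\log g+O(1), & s=M+m,\\
O(1), & s>M+m.
\end{cases}
\]
The last bound also holds for $g=\infty$. In this theorem and its proof the constants may depend on $l$.
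\end{thm}
\begin{IEEEproof}
\emph{Upper bounds.} Move every pole $\rho$ radially to a point $\tilde\rho$ of the unit circle, sending zero poles to $1$. For $|z|=1$ we have $|1-\tilde\rho z|\le|1-\rho z|+1-|\rho|\le2|1-\rho z|$. The resulting polynomial $\bar a$ therefore satisfies
\begin{equation}
E[(\bar a(B)X_t)^2]\le4^M\sigma^2.\label{radial.eq}
\end{equation}
It is a product of factors $1\pm z$ and at most $m$ factors $1-c_jz+z^2$ with $|c_j|\le2$. So it belongs to one of finitely many line families of dimension at most $m$. If $s>M+m$, we mix their coders uniformly, with $\alpha=0$. Lemma \ref{family.lem} with $K_0=4^Ml$ then bounds the redundancy over all of $\mathcal P_M$.

Now let $k=M+m-s\ge0$, and suppose the gain lies in $(2^{i-1},2^i]$, where $i\ge0$ is an integer. Leave $s-M$ of the coefficients $c_j$ free, or all of them if there are fewer. Round the others, of which there are at most $k$, to multiples of $2^{-i/2}$, and absorb their factors in $v$. The coefficients of $\bar a$ change by at most $K2^{-i/2}$. Since $E[X_t^2]\le2^i\sigma^2$, the new polynomial $\tilde a$ has residual $\tilde e_t=\tilde a(B)X_t$ with $E[\tilde e_t^2]\le K\sigma^2$. It belongs to a family from a fixed list $\mathcal L_i$ of at most $K2^{ik/2}$ line families, each of dimension $d\le s-M$.

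For each $i$ and each family in $\mathcal L_i$ we define a coder. Solve the equations $a_{\boldsymbol\beta}(B)x_t=0$, $t\in T_0=\{M+1,\ldots,M+d\}$. The solution $\hat{\boldsymbol\beta}$ depends only on $x^s$. For $t>s$, encode $\hat e_t=a_{\hat{\boldsymbol\beta}}(B)x_t$ with the Cauchy pdf of scale $\hat\sigma=2^{-i/2}|x_1|$.

For the correct $i$ and the family containing $\tilde a$, we have $E|\log(\hat\sigma/\sigma)|\le K$. Cramer's rule gives
\[
\hat e_t=\tilde e_t+\sum_{j=1}^d\pm\frac{D_{T_j}}{D_{T_0}}\,\tilde e_{M+j},
\]
where $T_j$ is $T_0$ with $M+j$ replaced by $t$. By Lemma \ref{det.lem} and (\ref{cw.eq}), $E\log(1+|D_{T_j}/D_{T_0}|)\le K$. The function $\log(1+|x|)$ is subadditive over both sums and products, so $E\log(1+|\hat e_t|/\hat\sigma)\le K$. The expected codelength of $x_t$ is therefore
\[
E\big[\log(\pi\hat\sigma)+\log(1+\hat e_t^2/\hat\sigma^2)\big]\le\log\sigma+K,
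\]
and this coder has bounded redundancy. Finally, mix uniformly over $0\le i\le\lceil\log_2g\rceil$ and the families in $\mathcal L_i$. The total number of coders is $O(g^{k/2})$ if $k\ge1$ and $O(\log g)$ if $k=0$. This proves the upper bounds.

\emph{Lower bounds.} Use the line family $\mathcal A_m((1-z)^{M-2m})$. Let $\boldsymbol\beta$ be uniform on a closed ball in which $y^m+\sum_j\beta_jy^{j-1}$ has $m$ distinct roots in $(-2,2)$. (For $m=0$ there is no $\boldsymbol\beta$, and its entropy below is zero.) Then $a_{\boldsymbol\beta}$ has $M$ distinct zeros on the unit circle. Define $X\in\mathcal P_M$ by
\begin{equation}
a_{\boldsymbol\beta}(rB)X_t=\kappa e_t,\qquad r=\sqrt{1-\kappa^2},\label{hard.eq}
\end{equation}
and put $J=\det[p_j(rB)X_{M+i}]_{i,j=1}^m$. There are $\kappa_0,K_1>0$ such that, for $\kappa\le\kappa_0$ and each fixed $\boldsymbol\beta$ in the ball,
\[
E[X_t^2]\le K_1,\qquad\det\mathrm{cov}(X^M)\ge1/K_1,\qquad E[J^2]\ge1/K_1 .
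\]
Indeed, along any sequence with $\kappa\to0$ and $\boldsymbol\beta$ convergent, all three quantities have finite positive limits by Lemmas \ref{tone.lem} and \ref{det.lem}, and the ball is compact. In particular, the gain is at most $K_1/\kappa^2$.

Fix $\kappa$ and condition on $e_{M+1}^{M+m}$, which is independent of $(X^M,\boldsymbol\beta)$. The recursion (\ref{hard.eq}) defines a smooth map $(X^M,\boldsymbol\beta)\mapsto X^{M+m}$. The recursion is unit lower triangular in the new samples and affine in $\boldsymbol\beta$, so the Jacobian has absolute value $|J|$. The map is one-to-one where $J\ne0$, because $\boldsymbol\beta$ is then recovered by solving a linear system. By (\ref{cw.eq}), $J\neq0$ almost surely, and the differential entropy satisfies
\begin{equation}
h(X^{M+m})\ge h(X^{M+m}|e_{M+1}^{M+m})=h(\boldsymbol\beta)+h(X^M|\boldsymbol\beta)+E\log|J|\ge-K.\label{entropy.eq}
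\end{equation}
On the other hand $h(X^s)\le K$, since the variance is bounded. If $k\ge1$, take $\kappa^2=K_1/g$. Then
\[
I(\boldsymbol\beta;X_{s+1}^{M+m}|X^s)=h(X^{M+m})-h(X^s)-\frac k2\log(2\pi e\kappa^2)\ge\frac k2\log g-K,
\]
and (\ref{bayes.eq}) with monotonicity in $l$ proves the first case.

If $k=0$, let $\log\kappa$ be uniform on $[\frac12\log(K_1/g),\log\kappa_0]$ and independent of $\boldsymbol\beta$. By (\ref{entropy.eq}), $I(\kappa;X^s)=h(X^s)-h(X^s|\kappa)\le K$. The statistic $S_{s+1}$ of our line family is a function of $X^{s+1}$ alone. It satisfies $E[S_{s+1}/\kappa^2]\le K$ by (\ref{radial.eq}), and $E\log(S_{s+1}/\kappa^2)\ge-K$ by (\ref{rss.eq}). Hence $E|\log(S_{s+1}/\kappa^2)|\le K$, and
\[
h(\log\kappa|X^{s+1})\le h\big(\log\kappa-\tfrac12\log S_{s+1}\big)\le K .
\]
Since $h(\log\kappa)=\log\log g+O(1)$, we obtain
\[
I(\boldsymbol\beta,\kappa;X_{s+1}|X^s)\ge I(\kappa;X^{s+1})-I(\kappa;X^s)\ge\log\log g-K,
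\]
which proves the second case.
\end{IEEEproof}

\begin{cor}\label{start.cor}
Let $0\le s<l$ and $l\ge M+m+1$. Then $R_M(s,l)$ is finite if and only if $s\ge M+m+1=\lfloor3M/2\rfloor+1$.
\end{cor}
\begin{IEEEproof}
Sufficiency is the third case of the theorem. For necessity let $g\to\infty$ in the second case, and use monotonicity in $s$.
\end{IEEEproof}

\section{Asymptotic Redundancy}

We now fix a sufficient start-up, drop the bound on the gain, and let $l$ grow. Define
\[
k_M=M+1+\max\{0,m(m-2)\}.
\]

\subsection{Lower Bound}

Consider $d$ strong tones of very low frequency. Small errors in their estimated frequencies leave a combination of $d$ slow sinusoids in the prediction residual. On a window much shorter than their periods this looks like an unknown polynomial of degree $d-1$. The start-up determines its coefficients to constant accuracy, whereas $l$ samples require the coefficient of $t^j$ to accuracy $l^{-j-1/2}$. The tones should thus cost $\frac{d^2}2\log l$ while using only $2d$ poles, and $d^2>2d$ from $d=3$ on. The next theorem makes this precise.

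\begin{thm}\label{lower.thm}
For fixed $s\ge M+m+1$ and all $l>s$,
\[
R_M(s,l)\ge\frac{k_M}2\log l-K .
\]
\end{thm}
\begin{IEEEproof}
Let $d\in\{0,m\}$ and $k=M-2d+1$. It suffices to prove the bound with $d^2+k$ in place of $k_M$.

We first construct the prior. Let $\boldsymbol\eta$ be uniform on a small cube about $(1,0,\ldots,0)\in\mathbb R^k$. Let $W$ be the Gaussian autoregression of order $k-1$ whose autocovariances at lags $0,\ldots,k-1$ are $\boldsymbol\eta$. By continuity of the Yule--Walker solution we can choose the cube so that its spectral density satisfies $\frac12\le\varphi\le2$. Let $\mathbf b\sim\mathcal N(0,L\mathbf I_d)$ independently, and put $\boldsymbol\theta=(\boldsymbol\eta,\mathbf b)$. For a small $\omega>0$ define
\[
u_\kappa(z)=\prod_{j=1}^d\big(1-(2\cos j\omega+\kappa b_j)r_jz+r_j^2z^2\big),\qquad r_j=\sqrt{1-\kappa^2\varphi(e^{\ii j\omega})},
\]
and let $u_\kappa(B)X_t=\kappa W_t$. For each $\boldsymbol\theta$ and all sufficiently small $\kappa$, the $j$th factor has conjugate poles of modulus $r_j$, and so $X\in\mathcal P_M$. When this fails, take $X$ to be white noise instead.

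Next we let $\kappa\to0$. Put
\[
Y_t=\kappa^{-1}u_0(B)X_t=W_t+\kappa^{-1}(u_0-u_\kappa)(B)X_t .
\]
For $n\in\{s,l\}$, the map $X^n\mapsto(X^{2d},Y_{2d+1}^n)$ is invertible and does not depend on $\boldsymbol\theta$. As $r_j=1+O(\kappa^2)$, Lemma \ref{tone.lem} shows that for fixed $\boldsymbol\theta$ the covariance of this Gaussian vector converges to that of $(\xi^{2d},\mathbf Y_n)$, where
\[
\mathbf Y_n=W_{2d+1}^n+\Psi_n\mathbf b,\qquad
(\Psi_n)_{t,j}=B\prod_{i\ne j}\big(1-2\cos(i\omega)B+B^2\big)\xi_t,\quad 2d<t\le n .
\]
Here $\xi$ is independent of $(\boldsymbol\theta,W)$. The $j$th filter removes every tone except the $j$th. Thus $(\Psi_n)_{t,j}=A_j\cos(j\omega t+\phi_j)$, with $A_j>0$ and independent uniform phases $\phi_j$.

The limiting covariance is nonsingular, so the convergence holds in total variation. Let $U$ be a function of $\boldsymbol\theta$ with finitely many values. By dominated convergence, the joint distribution of $U$ and the data converges in total variation. The conditional entropies of $U$ given the data at times $s$ and $l$ therefore converge. Hence (\ref{bayes.eq}) gives $R_M(s,l)\ge I(U;\mathbf Y_l|\xi,\mathbf Y_s)$. Conditional mutual information is the supremum over finite quantizations \cite{Wyner}, so
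\begin{equation}
R_M(s,l)\ge I(\boldsymbol\eta;\mathbf Y_l|\xi,\mathbf Y_s)+I(\mathbf b;\mathbf Y_l|\boldsymbol\eta,\xi,\mathbf Y_s).\label{split.eq}
\end{equation}

For the first term, data processing and the bounds on $\varphi$ give $I(\boldsymbol\eta;\xi,\mathbf Y_s)\le I(\boldsymbol\eta;W_{2d+1}^s)\le s\log2$. Let $N=l-2d$ and $\mathbf W=W_{2d+1}^l$, and let $P$ be the orthogonal projection on the columns of $\Psi_l$. The vector $(\mathbf I-P)\mathbf Y_l=(\mathbf I-P)\mathbf W$ is a function of $(\xi,\mathbf Y_l)$. Let $\hat{\boldsymbol\eta}$ be its sample autocovariances, normalized by $N$. Each differs from the corresponding sample autocovariance of $\mathbf W$ by at most $2\|\mathbf W\|\|P\mathbf W\|/N$, and we have $E\|\mathbf W\|^2\le2N$ and $E\|P\mathbf W\|^2\le2d$. The sample autocovariances of $\mathbf W$ have bias and variance $O(1/N)$, because $\varphi\le2$. It follows that $E\|\hat{\boldsymbol\eta}-\boldsymbol\eta\|\le K/\sqrt l$, and so
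\[
h(\boldsymbol\eta|\xi,\mathbf Y_l)\le h(\boldsymbol\eta-\hat{\boldsymbol\eta})\le-\frac k2\log l+K .
\]
The first term of (\ref{split.eq}) is therefore at least $\frac k2\log l-K$, with $K$ independent of $L$ and $\omega$.

For the second term, put $H_n=\Psi_n^T\Psi_n$. Given $(\boldsymbol\eta,\xi)$ we have a Gaussian channel whose noise covariance lies between $\frac12\mathbf I$ and $2\mathbf I$. So the term is at least
\begin{equation}
\frac12E\log\frac{\det(\mathbf I+LH_l)}{\det(\mathbf I+LH_s)}-d\log2.\label{channel.eq}
\end{equation}
The ratio is at least one. When $H_s$ is nonsingular it tends, as $L\to\infty$, to $\det H_l/\det H_s$, in which the amplitudes cancel. With $f_j(x)=\cos(jx+\phi_j)$, Taylor expansion gives, as $\omega\to0$,
\[
\det[f_j(\omega t_i)]_{i,j=1}^d=\omega^{d(d-1)/2}\big(\Delta(T)\det[f_j^{(i-1)}(0)]_{i,j=1}^d+o(1)\big).
\]
The last determinant is a trigonometric polynomial in the phases. Its coefficient of $e^{\ii(\phi_1+\cdots+\phi_d)}$ is $2^{-d}\det[(\ii j)^{i-1}]\ne0$, so it is nonzero almost surely. By Cauchy--Binet, $H_s$ is then nonsingular for small $\omega$, and
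\[
\frac{\det H_l}{\det H_s}\to\frac{\Pi_d(l-2d)}{\Pi_d(s-2d)} .
\]
Here we used $s-2d\ge d$. Apply Fatou's lemma to (\ref{channel.eq}), first as $L\to\infty$ and then as $\omega\to0$. By (\ref{pi.eq}) the lower limit is at least $\frac{d^2}2\log l-K$, which completes the proof.
\end{IEEEproof}

\subsection{An Optimal Coder}

Moving every pole to the circle costs a constant per sample, which is too much for long sequences. We now move only the poles within $1/l$ of the circle, and handle the others with a prior. The accuracy needed is given by the following lemma. For a pole $\rho$ put
\[
\epsilon(\rho)=1-|\rho|,\qquad\delta(\rho)=\min\big\{\epsilon(\rho),\sqrt{\epsilon(\rho)/l}\big\}.
\]

\begin{lem}\label{pole.lem}
Let $X\in\mathcal P_M$. If $\tilde a(z)=\prod_{j=1}^M(1-\tilde\rho_jz)$ is real and $|\tilde\rho_j-\rho_j|\le2\delta(\rho_j)$ for all $j$, then $E[(\tilde a(B)X_t)^2]\le(1+K/l)\sigma^2$.
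\end{lem}
\begin{IEEEproof}
Let $f_j(z)=(1-\tilde\rho_jz)/(1-\rho_jz)$. With norms taken on the unit circle,
\[
\|f_j\|_\infty\le1+\frac{|\tilde\rho_j-\rho_j|}{1-|\rho_j|}\le3,\qquad
\|f_j-1\|_2^2=\frac{|\tilde\rho_j-\rho_j|^2}{1-|\rho_j|^2}\le\frac4l .
\]
Telescoping the product gives $\|\tilde a/a-1\|_2\le2M3^{M-1}/\sqrt l$. The function $\tilde a/a$ is analytic on the closed disk and equals one at zero. Hence $E[(\tilde a(B)X_t)^2]/\sigma^2=\|\tilde a/a\|_2^2=1+\|\tilde a/a-1\|_2^2$.
\end{IEEEproof}

We weight predictor families as follows. Each real pole of $v$ is given the measure on $[-1,1]$ that has density $(1-|\rho|)^{-1/2}$ and unit atoms at $\pm1$. A conjugate pair is written $(1-\epsilon)e^{\pm\ii\omega}$, with $0<\epsilon<1$ and $0\le\omega\le\pi$. There are two kinds of families.
\begin{enumerate}
\item For each $d,c\ge0$ with $d+c\le m$, take $\mathcal A_d(v)$, where $v$ has $c$ pairs and $M-2d-2c$ real poles. Each pair is given the measure $\epsilon^{-1/2}d\epsilon\,d\omega$.
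\item For each $1\le c\le m$, take the one-dimensional family $(1+\beta z+(1-\epsilon_0)^2z^2)v(z)$, where $v$ has $c-1$ pairs and $M-2c$ real poles. Here $\epsilon_0\in(0,1)$ is given the measure $\epsilon_0^{-1/2}d\epsilon_0$, and each pair the measure $(\epsilon+\epsilon_0)^{-1}d\epsilon\,d\omega$.
\end{enumerate}
The total mass is finite, since $\int_0^1\epsilon_0^{-1/2}\log^{c-1}(1+1/\epsilon_0)\,d\epsilon_0<\infty$. Normalize it to a probability measure $w$. Let $q_{\mathcal A}$ be the coder of the family $\mathcal A$ with $\alpha=0$, and define
\[
q^*(x_{s+1}^l|x^s)=\int q_{\mathcal A}(x_{s+1}^l|x^s)\,w(d\mathcal A).
\]
All the families have dimension at most $m$, so $q^*$ is defined for $s\ge M+m+1$. It is sequential and does not need to know $l$.

\begin{thm}\label{upper.thm}
For fixed $s\ge M+m+1$, all $l>s$ and all $X\in\mathcal P_M$, we have $R(q^*,X)\le\frac{k_M}2\log l+K$. Consequently
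\[
R_M(s,l)=\frac{k_M}2\log l+O(1).
\]
If all non-real poles of $X$ are at distance at least $1/l$ from the unit circle, then $R(q^*,X)\le\frac{M+1}2\log l+K$.
\end{thm}
\begin{IEEEproof}
Suppose $\mathcal U$ is a measurable set of families of dimension $d$, each containing a polynomial that satisfies the hypothesis of Lemma \ref{pole.lem}. Restrict the mixture to $\mathcal U$, and apply Jensen's inequality and Lemma \ref{family.lem}. This gives
\begin{equation}
R(q^*,X)\le-\log w(\mathcal U)+\frac{d^2+1}2\log l+K.\label{mix.eq}
\end{equation}

We specify a set of approximations to each true pole, writing $\epsilon$ and $\delta$ for its two parameters. A real pole with $\epsilon<1/l$ is approximated by the nearer of $\pm1$. Any other real pole is approximated by real poles on the same side of zero with $\tilde\epsilon\in(\epsilon-\delta,\epsilon)$. In both cases the set has mass at least $l^{-1/2}$. A non-real pair with $\epsilon\ge1/l$ is approximated by pairs with $\tilde\epsilon\in(\epsilon-\delta,\epsilon)$ and $|\tilde\omega-\omega|\le\delta$. This set has area at least $\delta^2=\epsilon/l$. All these approximations are within $2\delta$ of the true pole.

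Let $X$ have $d$ non-real pairs with $\epsilon<1/l$ and $c$ other non-real pairs.

Suppose first that $d\ge1$ or $d=c=0$. Use families of the first kind. Each of them contains the polynomial obtained by multiplying $v$ by the factors of the $d$ pairs moved radially to the circle, and that move has length $\epsilon=\delta$. The approximations to each of the other $c$ pairs have mass at least $\sqrt\epsilon/l\ge l^{-3/2}$. Thus $w(\mathcal U)\ge l^{-(M-2d+c)/2}/K$, and (\ref{mix.eq}) gives
\[
R(q^*,X)\le\tfrac12(M+1+d^2-2d+c)\log l+K .
\]
For $d=c=0$ this is $\frac{M+1}2\log l+K$. For $1\le d\le m$ we have $d^2-2d+c\le d^2-3d+m$. The right side is convex in $d$, with values $m-2$ and $m(m-2)$ at the endpoints. Both are at most $\max\{0,m(m-2)\}$.

Suppose next that $d=0$ and $c\ge1$. Use families of the second kind. Let $\epsilon_1,\delta_1$ belong to a pair closest to the circle. Restrict $\epsilon_0$ to $(\epsilon_1-\delta_1,\epsilon_1)$, a set of mass at least $l^{-1/2}$. The free coefficient $\beta$ can match the angle of this pair exactly. For each other pair we have $\tilde\epsilon+\epsilon_0\le2\epsilon$, so its approximations have mass at least $1/(2l)$. Thus $w(\mathcal U)\ge l^{-(M-1)/2}/K$. These families have dimension one, and (\ref{mix.eq}) gives $\frac{M+1}2\log l+K$.

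This proves both bounds on $R(q^*,X)$. The formula for $R_M(s,l)$ follows with Theorem \ref{lower.thm}.
\end{IEEEproof}

\subsection{Normalized Likelihood Method (NLM)}

We finally evaluate the coder of \cite{SH} by the same criterion. It leaves all $M$ coefficients free, and on slow tones it pays for $M$ trend coefficients instead of $m$.

\begin{thm}\label{nlm.thm}
For fixed $s\ge2M+3$ and all $l>s$, the NLM for linear prediction of order $M$ satisfies
\[
\sup_{X\in\mathcal P_M}R(q_{\mathrm{nlm}},X)=\frac{M^2+1}2\log l+O(1).
\]
\end{thm}
\begin{IEEEproof}
The upper bound is Lemma \ref{family.lem} with $d=M$ and $K_0=0$.

For the lower bound, let $\zeta_j=e^{\ii\omega(j-(M+1)/2)}$, $1\le j\le M$, with $\omega>0$ small. Take the poles $\sqrt{1-\kappa^2}\,\zeta_j$ and $\sigma=\kappa$. The quantities $\det G_n$ and $\kappa^{-2}S_n\det G_n$ are the Gram determinants of the lagged samples without and with the extra column $e_{M+1}^n$. They are polynomials in $(X,e)$ that do not depend on $\kappa$. By Lemma \ref{tone.lem}, as $\kappa\to0$ they converge in distribution, and in their moments, to the same polynomials in $(\xi,e)$.

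We can write $\xi_t=\sum_jc_j\zeta_j^t$ with all $c_j\ne0$ almost surely. The limiting regressor matrix is then $[\zeta_j^t]_{M<t\le n,\,j\le M}$ times an invertible matrix that does not depend on $n$. Since $e$ is independent of $\xi$, the limit of $S_n/\kappa^2$ is $\chi^2$ with $n-2M=\nu_n+2$ degrees of freedom. Both limiting polynomials are thus nonzero, and by (\ref{cw.eq}) the logarithms are uniformly integrable. We may therefore pass to the limit in (\ref{red.eq}).

For a $\chi^2$ variable $Q$ with $\nu+2$ degrees of freedom, $E[1/Q]=1/\nu$ and $E[Q]=\nu+2$. Jensen's inequality then shows that the limits of $F_s$ and $F_l$ lie in $[0,1]$. By Cauchy--Binet and (\ref{schur.eq}) in Appendix \ref{det.app}, the limit of $\det G_l/\det G_s$ is
\[
\frac{\sum_{T\subset\{M+1,\ldots,l\}}|\chi_T(\zeta)|^2}{\sum_{T\subset\{M+1,\ldots,s\}}|\chi_T(\zeta)|^2},
\]
where $|T|=M$. As $\omega\to0$ this tends to $\Pi_M(l-M)/\Pi_M(s-M)$. Equations (\ref{red.eq}) and (\ref{pi.eq}) now give the result.
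\end{IEEEproof}

Table \ref{compare.tab} compares the NLM with the optimum.

\begin{table}[h]
\centering
\caption{Start-up length and coefficient of $\frac12\log l$ in the worst-case redundancy over $\mathcal P_M$}\label{compare.tab}
\begin{tabular}{l|cccccc}
Order $M$ & 1 & 2 & 4 & 5 & 6 & 10\\\hline
Shortest start-up & 2 & 4 & 7 & 8 & 10 & 16\\
NLM start-up & 5 & 7 & 11 & 13 & 15 & 23\\\hline
Number of parameters & 2 & 3 & 5 & 6 & 7 & 11\\
Optimal coefficient $k_M$ & 2 & 3 & 5 & 6 & 10 & 26\\
NLM coefficient & 2 & 5 & 17 & 26 & 37 & 101
\end{tabular}
\end{table}

\section{Conclusion}

For stationary Gaussian autoregressions, the linear predictive coder of \cite{SH} can be improved in two ways at once. At large orders the start-up can be shortened by about one quarter, and the worst-case coefficient of $\log l$ can be divided by about four. No coder improves either number further. Both gains come from the fact that a conjugate pair of poles on the unit circle has only one free parameter.

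These are worst-case statements. The processes in Theorem \ref{lower.thm} have prediction gain tending to infinity, and on any fixed process our coder eventually pays at most $\frac{M+1}2\log l+O(1)$. We have not determined the redundancy when the gain is bounded by a given power of $l$, nor have we studied how to compute the mixture efficiently.

\appendices

\section{Growth of the Determinant}\label{det.app}

We prove Lemma \ref{det.lem}. Write $V(z)=\prod_{i<j}(z_j-z_i)$. For integers $0\le t_1<\cdots<t_d$ we have the classical factorization
\begin{equation}
\det[z_j^{t_i}]_{i,j=1}^d=V(z)\chi_T(z),\label{schur.eq}
\end{equation}
where the Schur polynomial $\chi_T$ has nonnegative coefficients that sum to $\Delta(T)$ \cite[Chapter I]{Macdonald}. In particular $|\chi_T(z)|\le\Delta(T)$ when all $|z_j|=1$.

Replace $X$ by $v(B)X$, and call its spectral measure $\mu$. By stationarity we may take $t_1=0$ and $T_0=\{0,\ldots,d-1\}$, for which $\chi_{T_0}=1$. We may also take the $j$th regressor to be $B^{j-1}X_t$ in case (A) and $(B+B^{-1})^{j-1}X_t$ in case (B). Put $y_j=z_j^{-1}$ in case (A) and $y_j=z_j+z_j^{-1}$ in case (B).

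Define a linear map on Laurent polynomials by $\Lambda(z_1^{k_1}\cdots z_d^{k_d})=X_{k_1}\cdots X_{k_d}$. It is unchanged when the variables are permuted. Expanding the determinant and then averaging over permutations gives
\[
D_T=\Lambda\Big(\det[z_j^{t_i}]\prod_{j=1}^dy_j^{j-1}\Big)=\frac1{d!}\Lambda(\chi_T\Phi),\qquad\Phi(z)=V(z)V(y).
\]
The Gaussian moment formula of Isserlis, applied to each monomial, now gives
\begin{equation}
E[D_T^2]=\frac1{(d!)^2}\sum_{\mathcal M}\int\chi_T(z)\chi_T(z')\,\Phi(z)\Phi(z')\,d\mu_{\mathcal M}.\label{wick.eq}
\end{equation}
The sum is over the pairings $\mathcal M$ of the $2d$ variables $z_1,\ldots,z_d,z_1',\ldots,z_d'$. Under the positive measure $\mu_{\mathcal M}$, each pair equals $(e^{\ii\lambda},e^{-\ii\lambda})$, and the $d$ frequencies $\lambda$ are integrated against $\mu^{\otimes d}$.

We claim that $\Phi(z)\Phi(z')\ge0$ on the support of every $\mu_{\mathcal M}$. In case (A), $\Phi(z)=|V(z)|^2$ when all $|z_j|=1$. In case (B), if $\mathcal M$ pairs $z_i$ with $z_j$, then $y_i=y_j$ and $\Phi(z)=0$. Otherwise $z'$ is a permutation of $\bar z$. Since $\Phi$ is symmetric with real coefficients, we then have $\Phi(z)\Phi(z')=|\Phi(z)|^2$. This proves the claim.

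We can therefore bound $|\chi_T(z)\chi_T(z')|$ by $\Delta(T)^2$ in (\ref{wick.eq}), and what remains is $E[D_{T_0}^2]$. The pairing of each $z_j$ with $z_j'$ contributes $(d!)^{-2}\int|\Phi|^2d\mu^{\otimes d}$ to $E[D_{T_0}^2]$. This is positive under the support assumption, because $\Phi$ does not vanish at distinct frequencies in $(0,\pi)$.

\section{Nearly Pure Tones}\label{tone.app}

We prove Lemma \ref{tone.lem}. The spectral density of $X$ is $\kappa^2\varphi/|u_\kappa|^2$. It tends to zero uniformly away from the points $\bar\zeta_j$. Near $\bar\zeta_j$ it equals
\[
\frac{1-|\rho_j|^2}{|1-\rho_jz|^2}\cdot\frac{\varphi(z)}{\varphi(\zeta_j)\prod_{i\ne j}|1-\rho_iz|^2}.
\]
The first factor is a Poisson kernel, which converges weakly to the unit mass at $\bar\zeta_j$. The second converges uniformly near that point to a continuous function. Since $\varphi(\bar\zeta_j)=\varphi(\zeta_j)$, its limiting value there is $\prod_{i\ne j}|\zeta_j-\zeta_i|^{-2}$. The set of points $\zeta_j$ is closed under conjugation, so the spectral measure of $X$ converges weakly to the stated measure.

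The cross-spectral density of $X$ and $W$ has modulus $\kappa\varphi/|u_\kappa|$. The limiting zeros are simple and $1-|\rho_j|$ is of order $\kappa^2$, so its integral is $O(\kappa\log(1/\kappa))$, with a constant depending on $\varphi$ and the $\zeta_j$. All cross-covariances therefore tend to zero, and the Gaussian limit $\xi$ is independent of $W$.

\end{document}
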